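# Weighted Degree-Constrained Subgraphs in Nearly Quadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.**

A scaling algorithm is given for the minimum cost degree-constrained subgraph problem on nonbipartite graphs with arbitrary edge capacities. Let $n$, $m$ and $N$ denote the number of vertices, the number of edges, and the largest magnitude of a cost, capacity or degree bound; all of these numbers are integers. The algorithm is randomized and always returns an optimum solution. Its expected time is $(m+n^2)\log^{O(1)}(mnN)$, which is nearly linear on dense graphs. The previous published bounds on dense graphs were about $n^{8/3}$ for simple graphs with unit capacities and $n^3$ for general capacities. The new bound also holds for minimum cost bidirected flow, minimum $T$-joins, the Chinese postman problem, and a shortest path between two vertices of an undirected graph with negative edges but no negative cycle.

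## 1. Introduction.

Consider an undirected graph, possibly with loops and parallel edges. Edge $e$ has an integral capacity $u_e$ and an integral cost $c_e$, and vertex $v$ has a prescribed degree $d_v$. A *complete degree-constrained subgraph (DCS)* is an integral vector $0\le x\le u$ that gives every vertex its prescribed degree. Other names are perfect capacitated $b$-matching and, for unit capacities, $f$-factor. Throughout, $m$ counts an edge once regardless of its capacity. We put $L=\log(2mnN)$, and $\tilde O$ suppresses powers of $L$.

Gabow (1985) proposed scaling as a way to close the gap between numeric network problems and their nonnumeric versions. He treated matching, shortest paths, DCS and 0-1 flow on bipartite and directed graphs. For those graphs the gap is now closed (van den Brand et al., 2021; Chen et al., 2022; see also Haeupler et al., 2026). Nonbipartite *cardinality* matching has also been solved in almost linear time (OpenAI, 2026), and independently in $n^{2+o(1)}$ time (Li, Li and Zhang, 2026).

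The weighted nonbipartite problems have lagged behind. Figure 1 lists the best published bounds that we know. Algebraic methods give other bounds, which are proportional to $N$ (Cygan et al., 2015).

| Problem (nonbipartite) | Best known algorithm | This paper |
|---|---|---|
| weighted matching | $\tilde O(m\sqrt n)$ (Gabow and Tarjan, 1991; Duan et al., 2018) | $\tilde O(m+n^2)$ |
| DCS, unit capacities, simple graph | $\tilde O(mn^{2/3})$ (Duan et al., 2020) | $\tilde O(m+n^2)$ |
| DCS, unit capacities, multigraph | $\tilde O(m\sqrt{\sum d_v})$ (Gabow, 2023) | $\tilde O(m+n^2)$ |
| DCS, any capacities; bidirected flow | $\tilde O(mn)$ (Anstee, 1987; Gabow, 2018) | $\tilde O(m+n^2)$ |

*Figure 1. Time bounds.*

This paper closes the gap on dense graphs for the whole class. The bound depends only logarithmically on the degrees and capacities. It does not follow from a bound for matching, since the usual reductions create vertices for every unit of capacity. It gives no improvement when $m=O(n)$.

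The algorithm has three ingredients.

* Blossoms inherited from the previous scale are removed by divide and conquer on the blossom tree.
* Augmenting trails are sought in random subgraphs. Searches that fail are averaged into a proof that the whole graph has no short trail.
* A search can fail in a way that is useless for this average. It may form a large blossom, or it may hang many blossoms from one vertex; the second difficulty does not arise in matching. We show that a few overlapping failures of these kinds contain a short augmenting trail.

Several ideas are borrowed. Inherited blossoms are treated, by other means, by Gabow and Tarjan (1991) and Duan et al. (2018); the latter dissolve large blossoms at a small loss. Li (2026) finds augmenting paths in a sample. The closest work is Li, Li and Zhang (2026), who extend that approach to unweighted nonbipartite graphs and separate small blossoms from large ones at essentially the threshold used here. Doubling the weights of violated constraints is due to Clarkson (1995). Packing paths by multiplying lengths follows Garg and Könemann (2007) and, for matching, Chuzhoy and Khanna (2024). Our rounding uses the forests of Nagamochi and Ibaraki (1992).

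Section 2 reviews dual variables and shows how to rebuild blossoms. Section 3 presents the sampling scheme. Section 4 uses it to augment or to raise the dual variables. Section 5 gives the scaling algorithm, and Section 6 the applications.

## 2. Dual variables and blossoms.

### 2.1. Residual graphs.

Consider a solution $x$. Its *residual graph* has $u_e-x_e$ *positive* copies of $e$, of cost $c_e$, and $x_e$ *negative* copies, of cost $-c_e$. From now on an edge is one such copy. Identical copies are stored as a *bundle* with a count, and $m$ counts bundles. We also allow infinite bundles. To *flip* an edge is to reverse its sign and negate its cost.

A vertex $v$ has two *ports*, $v^+$ and $v^-$. An edge meets $v$ at the port of its own sign. A finite set of edges is *balanced* if at each vertex it uses the two ports equally often.

A graph may have a *root*, an extra vertex that is exempt from balance. An edge at the root is deleted when it is flipped. A *trail* repeats no edge and alternates in sign. An *augmenting trail* starts and ends at the root. A *trail to port* $\alpha$ starts at the root and could be continued by an edge at $\alpha$.

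A *cut* is a set $S$ of nonroot vertices, together with one edge leaving $S$, its *stem*, and a weight $z\ge0$. A *dual* $D$ consists of a number $y_v$ for each nonroot vertex, a number $t$ for the root, and a family of cuts whose sets are laminar. Let $Z(v)$ be the weight of the cuts containing $v$, and put $D(v^\pm)=\pm y_v+Z(v)$. The *price* of an edge $e$ with ports $\alpha,\beta$ is
$$D(e)=D(\alpha)+D(\beta)-2Z(e)-2\zeta(e). \tag{1}$$
Here $Z(e)$ is the weight of the cuts containing both ends, $\zeta(e)$ is the weight of the cuts with stem $e$, and an end at the root counts as $t$.

Thus a cut contributes $-z$ to the price of its stem, $+z$ to the other edges leaving it, and nothing to the rest. Deleting a cut raises no price except that of its stem. In a graph with no root, a set can be replaced by its complement without changing any price.

The *slack* of $e$ is $c(e)-D(e)$, and $e$ is *violated* if its slack is negative. The *defect* $\operatorname{def}(D)$ is the total violation of all edges. $D$ is *feasible* if its defect is zero.

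A balanced set $A$ leaves a cut an even number of times. Its *excess* $\operatorname{ex}$ on the cut is that number, less two if $A$ contains the stem. The excess is even and nonnegative. If $A$ has $r$ root edges, the terms $y_v$ cancel and
$$D(A)=rt+\sum z\cdot\operatorname{ex}\ \ge\ rt. \tag{2}$$
A trail $P$ to $\alpha$ can be completed by a new root edge at $\alpha$. Hence
$$D(P)+D(\alpha)\ \ge\ t+2E, \tag{3}$$
where $E$ is the weight of the cuts that contain $\alpha$ and whose stems are not on $P$.

If a feasible dual exists, closed balanced trails that avoid the root have nonnegative cost. Some cheapest augmenting trail then passes each vertex at most twice, so it has at most $2n$ edges.

**Lemma 2.1.** Let $D$ be feasible. Let $A$ be balanced, with $r$ root edges and cost $rt+\lambda$. After $A$ is flipped, $D$ can be updated to a dual with the same $t$ and defect at most $3\lambda/2$.

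*Proof.* Delete the cuts on which $A$ has positive excess. Any other cut that $A$ leaves is left by its stem and one more edge; make that edge the new stem. Flipping now negates the slacks in $A$ and preserves the others. Discard a cut if its stem has been deleted.

The defect is at most the old slack of $A$, plus $z(\operatorname{ex}+1)$ for each cut of positive excess. Since such a cut has $\operatorname{ex}\ge2$, the bound follows from (2). ∎

### 2.2. The search.

We use the primal-dual search of Edmonds and Johnson (1970), as implemented for $f$-factors by Gabow (2018). A *structure* is a feasible dual whose cuts are blossoms in that sense, with their base edges as stems. Up to sign, the usual variables are $D(v^+)$ and $2z$. The root is a free vertex of deficiency at least two, and a negative root edge is simulated by a path of two edges. We need these standard facts.

**(B1)** A structure has at most $2n$ blossoms. Each blossom is made 2-edge-connected by its *cycle edges*, including those of its subblossoms. Cycle edges have zero slack and number $O(n)$ in all.

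**(B2)** An edge that leaves two nested blossoms is the stem of both or of neither.

**(B3)** Being a blossom depends only on the cycle edges and on the inner end of the stem. Maximal blossoms may be deleted, and structures on disjoint vertex sets may be combined, provided the result is feasible.

**(S1)** A *search* starts from a structure and increases $t$ continuously, maintaining a structure. No value $D(\alpha)$ grows faster than $t$. The search stops at a prescribed value of $t$, or earlier if it finds an augmenting trail. That trail has $O(n)$ edges and costs twice the current $t$. The time is $\tilde O(m+n)$.

**(S2)** A port $\alpha$ that becomes *outer* remains outer. It has a trail $P_\alpha$ of $O(n)$ edges, and from then on $c(P_\alpha)+D(\alpha)=t$.

**(S3)** A blossom $B$ either belonged to the initial structure with the same stem, or has been outer. In the second case all its ports are outer. Their trails consist of a common trail $P_B$, ending with the stem, followed by cycle edges of $B$. If the stem is neither an initial stem nor a root edge, then $P_B$ is $P_\gamma$ plus the stem, where $\gamma$ is the port at the stem's outer end.

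By (B2) a vertex is the inner end of at most one stem. So at most two of a set of parallel edges are stems. Consequently, among parallel edges of one sign, a computation need only keep the stems and the three cheapest others. The resulting structure is feasible for the omitted edges too.

Call two or more disjoint cuts of positive weight a *ring* if their stems are distinct and each stem leads into the next cut, cyclically. Lowering all weights in a ring by the same amount raises no price. So rings can be removed without losing feasibility.

**Lemma 2.2.** Let a family of disjoint cuts of positive weight contain no ring. Let $B$ be a 2-edge-connected graph with at least two vertices that is not inside one of these cuts. Then $B$ has a nonloop edge that lies inside none of the cuts and is the stem of none of them.

*Proof.* Contract the cuts. The image of $B$ contains a cycle of length at least two. If every edge of the cycle were a stem, each vertex of the cycle would own exactly one of them. This would be a ring. ∎

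### 2.3. Rebuilding blossoms.

A search needs blossoms, but changing costs leaves only cuts. The next lemma repairs this.

**Lemma 2.3.** Let $D$ be a feasible dual with $O(n)$ cuts. In $\tilde O(m+n)$ time one can find a structure $D'$ with the same $t$, such that every blossom lies inside a cut of $D$ and $D'(\alpha)\le D(\alpha)$ for every port.

*Proof.* Let $W$ be a set of nonroot vertices such that every cut is inside $W$ or disjoint from it. The price of an edge leaving $W$ is the sum of two *side prices*, one for each end. Suppose we have any structure for the induced graph $G[W]$. We *attach* it as follows.

Create a root. Replace each edge leaving $W$ by a root edge whose cost is its side price in $W$ under $D$. Add two further root edges of cost $D(\alpha)$ at each port $\alpha$ of $W$. Start with $t$ so low that all root edges have nonnegative slack, and search until $t=0$.

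The restriction of $D$, with $t=0$, is feasible for this graph. So by (2) the search does not stop early. At each port one of the two further edges is not a stem, so $D'(\alpha)\le D(\alpha)$. Delete the further edges and the blossoms having them as stems; (B2) and (B3) allow this. The result is a structure on $W$ in which no side price has increased.

Now we find a structure for any rootless graph with a feasible dual. A single vertex is trivial. Otherwise, view the cuts as the edges of a tree and root it at a centroid, complementing sets as needed. Every maximal set then has at most half the vertices. Group the maximal sets and the remaining vertices into sets $W_1,W_2$, each with at most three quarters of the vertices.

The cuts inside $W_i$ whose stems lie in $G[W_i]$ give a feasible dual for $G[W_i]$. Recurse on both graphs, attach both results, and combine them. There are $O(\log n)$ levels, each taking $\tilde O(m+n)$ time.

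For the lemma, apply this method to the graph induced by each maximal set of $D$, and attach the result. ∎

## 3. Sampling.

Consider a simple bipartite graph with $\nu$ nodes. Edge $e=ij$, with $i$ on the left, has a length $s_e\ge0$. For a vector $g$ on the nodes put $g_e=g_i-g_j$. Fix a positive integer $b=O(\nu)$ and a power of two $\tau\le1$ with $1/\tau=O(\nu)$.

A *sampler* repeatedly draws a set $H$ of edges that have not been *retired*. An opponent sees $H$ and does one of two things.

* It *passes*. It may then increase lengths and retire edges.
* It *answers* with $g\in[-1,1]^\nu$, such that each node has at most $b$ edges of $H$ with $g_e>s_e$.

After an answer the sampler plays a *round* of one or more *steps*, in which it may retire edges of $H$. The game ends after $Q$ steps. Let $g^p$ be the answer in force at step $p$. Below, "with high probability" means with failure probability $2^{-cL}$, for any desired constant $c$.

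**Lemma 3.1.** There is a sampler with the following properties, with high probability, against any opponent that passes $\tilde O(\nu)$ times.

(*i*) There are $\tilde O(\nu/b)$ rounds.

(*ii*) Each $H$ has $\tilde O(\nu b)$ edges, and the sampler retires $\tilde O(\nu b)$ edges in all.

(*iii*) The time is $\tilde O(\nu^2)$, plus $\tilde O(\nu b)$ per draw and $\tilde O(1)$ per change of length.

(*iv*) Every edge satisfies $\frac1Q\sum_p g^p_e\le 8s_e+\tau$. Here $s_e$ is its final length, and the sum is over the steps that begin with $e$ unretired.

The sampler uses the *widths* $\sigma=\tau,2\tau,\dots,16$. For each width it keeps $R=\Theta(L)$ partitions of the nodes into *clusters*; initially each partition has one cluster. For each width it also keeps edge weights $W_e$, initially 1. Set
$$Q=4R/\tau,\qquad \beta=2b+\Theta(L),\qquad \kappa=16\beta R\lg\nu .$$

In a partition of width $\sigma$ put $\lambda=\sigma/64$. An edge is *active* in the partition if it is unretired, $s_e\le\lambda$, and its ends are in one cluster.

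**Procedure Draw.** For each partition let $A$ be its active edges, and let $d(i)$ be the weighted degree of $i$ in $A$. Each node $i$ puts each of its edges of $A$ into $H$ independently, with probability $\min(1,\kappa W_e/d(i))$. It also adds any $2b$ of those edges, or all of them if it has fewer.

**Procedure Step.**

*Step 1.* Choose at most one partition. Each partition of width $\sigma$ has probability $2/(\sigma Q)$. If one is chosen, choose $\theta$ uniformly in $[-1,1]$ and continue.

*Step 2.* An active edge $ij$ is *hit* if $g_i>\theta+\lambda$ and $g_j<\theta-\lambda$. Retire the hit edges that are in $H$. Double the weights of the other hit edges.

*Step 3.* Split each cluster into its nodes with $g>\theta$ and its nodes with $g\le\theta$. If both parts are nonempty, *mark* every node of the smaller part.

*Step 4.* End the round if at least $b$ marks have been made in it.

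*Proof of Lemma 3.1.* A node is marked at most $\lg\nu$ times in each partition. This gives (*i*).

An edge retired in Step 2 has $g_e>s_e$, and one of its ends is marked in Step 3. So at most $b$ edges are retired per mark. This and a Chernoff bound give (*ii*).

There are $\tilde O(\nu)$ steps. Each takes $O(\nu)$ time, plus the time to scan the edges at marked nodes. To draw, keep the active edges of each node grouped by weight, and skip through each group geometrically. This gives (*iii*), once the weights are bounded.

We first show that with high probability every draw has the following property in every partition.

(∗) Let $I\subseteq X$ be node sets, and let $F$ consist of the edges of $A$ from $I$ to nodes outside $X$. If each node of $I$ has at most $b$ edges in $F\cap H$, then $W(F\setminus H)\le4\beta\,d(X)/\kappa$.

For a power of two $k$, let *class $k$* consist of the edges with $k\le\min(d(i),d(j))<2k$ and $W_e<2k/\kappa$. An edge of $A$ in no class is certainly drawn. An edge of class $k$ is drawn with probability at least $\kappa W_e/2k$.

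Let $X_k=\{i\in X:d(i)\ge k\}$ and $h=|X_k|$. The class $k$ edges of $F$ are determined by $X_k$ and $I\cap X_k$, for which there are at most $(2\nu)^h$ choices. If their weight exceeds $2k\beta h/\kappa$, the probability that at most $bh$ of them are drawn is at most $e^{-\beta h/8}$. A union bound excludes this event. Since $\sum_k k|X_k|\le2d(X)$, (∗) follows.

Next consider a step, and a cluster $C$ of the chosen partition as it was when the round began. The nodes of $C$ not marked in this round stay together. So after the step, one side of $\theta$ in $C$ consists entirely of nodes marked in this round. Let $X$ be the union of these sides over all $C$. Let $I$ consist of the left nodes of $X$ above $\theta+\lambda$ and the right nodes of $X$ below $\theta-\lambda$.

Every hit edge is in $F$. Every edge of $F$ has $g_e>\lambda\ge s_e$, so the hypothesis of (∗) holds.

If a hit edge is not in $H$, its end in $I$ has at least $2b$ edges in $A\cap H$. At least $b$ of them lead into $X$, so the round ends. Thus weights change only in the last step of a round, and by (∗) their total then grows by at most $4\beta d(X)/\kappa$.

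Let $W$ be the total weight for one width at any moment. Weights never decrease, and a node is marked at most $R\lg\nu$ times at this width. Therefore
$$W\le\nu^2/4+(4\beta/\kappa)(R\lg\nu)\,2W=\nu^2/4+W/2 .$$
So $W\le\nu^2$, and an edge is hit at most $2\lg\nu+1$ times at each width.

For (*iv*) we use the Chernoff bounds for a sequence of dependent events. The probability that their conditional probabilities sum to at most $\mu$ while $2\mu$ of them occur is at most $e^{-\mu/3}$. The probability that they sum to at least $\mu$ while at most $\mu/2$ occur is at most $e^{-\mu/8}$.

Fix $e$ and $\sigma$. Call step $p$ *early* if it begins with $e$ unretired and $s_e\le\lambda$, and $\frac1Q\sum_{p'\le p}|g_e^{p'}|\le\sigma/4$.

A step separates the ends of $e$ in a given partition of width $\sigma$ with probability at most $|g_e|/(\sigma Q)$. Over all early steps and all $R$ partitions these probabilities sum to at most $R/4$. So with high probability $e$ is active in at least $R/2$ of the partitions at every early step.

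An early step then hits $e$ with probability at least $R(g_e-2\lambda)^+/(2\sigma Q)$. For a suitable $R$ there are fewer than $R/128$ hits, so with high probability these probabilities sum to at most $R/64$. Hence
$$\frac1Q\sum_{p\text{ early}}(g^p_e)^+\le2\lambda+\sigma/32=\sigma/16 .$$

We may assume that the final length satisfies $s_e\le1/4$, since otherwise (*iv*) is trivial. Over the steps in (*iv*), let $V=\frac1Q\sum|g_e^p|$ and $V^+=\frac1Q\sum(g^p_e)^+$. The quantity to be bounded is $2V^+-V$, which is at most $V^+$.

Take the least width $\sigma\ge\max(4V,64s_e)$. All these steps are early, so $V^+\le\sigma/16$. If $\sigma=\tau$ or $\sigma<128s_e$, then $V^+\le8s_e+\tau$. Otherwise $\sigma<8V$, and $2V^+-V\le0$. ∎

## 4. Augmenting or raising the dual.

Consider a graph with a root, and a number $\delta>0$. This section shows how to find many short augmenting trails or else increase $t$, in $\tilde O(m+n^2)$ time. By adding isolated vertices we assume that $n$ is a power of two.

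### 4.1. Packing trails.

**Lemma 4.1.** Let $1\le k\le n$ and $b=\lceil n/k\rceil$. Let $D$ be a feasible dual with $O(n)$ cuts that satisfy (B2) and have at most $b$ vertices each. In $\tilde O(m+n^2)$ time one can find, with high probability, one of the following.

(*a*) $k$ augmenting trails, each with $O(n)$ edges and cost at most $2t+6\delta$, that use each edge $O(\log^2n)$ times.

(*b*) *Surcharges* $w_e\ge0$, of total $O(k\delta\log n)$, such that every augmenting trail $P$ has $c(P)+w(P)\ge2t+\delta/9$.

First remove the cuts of weight zero, and remove rings until there is none among the maximal cuts of $D$. This takes $O(n^2)$ time. From then on $D$ and $t$ are fixed. Surcharges start at zero and are included in all slacks.

Root edges, loops, stems of $D$, and edges inside a cut of $D$ are *fixed* edges. Only $O(nb)$ of them need be kept in a search. The other edges are grouped by their pair of ports into *links*. By (1), an edge of link $\alpha\beta$ has price $D(\alpha)+D(\beta)$.

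We play the game of Section 3 on the links, with parameters $2b$ and $\tau=1/2n$. Each port has a left and a right copy. A link joins the left copy of one of its ports to the right copy of the other. Its length is the least slack of its edges, divided by $\delta$.

To *charge* a trail with amounts $a_e$ is to add $a_e+\delta/n$ to $w_e$ on each of its edges. The charge is *fresh* if $a_e$ is the current $w_e$. Put $\rho=\lg n+2$ and $q=2\rho+3$.

In a structure $D'$ produced by a search, call a blossom *good* if it has been outer and one of its ports has $D'(\alpha)\ge D(\alpha)-\delta$.

**Procedure Pack.** Repeat the following until $k$ trails have been output or the game ends.

*Step 1.* Draw $H$. Apply Lemma 2.3 to $D$ and the fixed edges, with costs $c+w$. Add the links of $H$ and the retired links; their slacks are nonnegative since no port value has increased. Search until the root value is $t+\delta$.

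*Step 2.* If an augmenting trail is found, output it, give it a fresh charge, pass, and go to Step 1. Otherwise let $D'$ be the final structure.

*Step 3.* Look for either

* (1) a blossom $B$ with more than $b$ vertices, or
* (2) $b$ good blossoms whose stems belong to distinct links of $H$ and have their outer ends at one port $\gamma$.

If neither exists, answer the sampler and go to Step 1. The answer is $\max\bigl(-1,(D'(\alpha)-D(\alpha))/\delta\bigr)$ at the left copy of $\alpha$, and the negative of this at the right copy.

*Step 4.* Store a *record* of the blossoms found. It contains their trails $P_B$, their cycle edges, and the current surcharges of all these edges. In case (1) give $P_B$ a fresh charge. In case (2) give $P_\gamma$ a fresh charge and retire the $b$ links.

*Step 5.* If some vertex $v$ is now covered by $q$ stored records, do the following.

* Take from each of these records a blossom containing $v$.
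* Form the graph of their trails $P_B$ and their cycle edges. Give each edge the least surcharge recorded for it with these blossoms.
* Apply Lemma 2.3 to $D$ on this graph, omitting cuts whose stems are absent. Search until the root value is $t+3\delta$.
* Output the trail found, charge it with the surcharges just used, and delete the $q$ records.

In any case, pass.

We check that Step 4 charges a short trail, and that Step 5 finds a trail.

A blossom in case (1) is good. It is too large to be in the initial structure, so it has been outer. By Lemma 2.2 and (B2) it has a cycle edge $e=\alpha\beta$ that is not a stem of $D$ and is inside no cut of $D$. Hence
$$D(\alpha)+D(\beta)\le c(e)+w_e=D'(e)\le D'(\alpha)+D'(\beta),$$
and one of these two ports has not decreased.

Let $\alpha$ be the port that makes a blossom good. By (S2), $c(P_\alpha)+w(P_\alpha)=t+\delta-D'(\alpha)$. By (3), $c(P_\alpha)\ge t-D(\alpha)$. So $w(P_\alpha)\le2\delta$. By (S3), the trail charged in Step 4 is a prefix of $P_\alpha$. A trail found in Step 2 also has surcharge at most $2\delta$, by (2).

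A fresh charge at least doubles $w_e$ and adds $\delta/n$, and it is only made when $w_e\le2\delta$. So each edge receives at most $\rho$ fresh charges. An edge is a recorded stem in case (2) at most once, since its link is then retired. Thus **each edge lies on the trails $P_B$ of at most $\rho+1$ records.**

**Lemma 4.2.** The search in Step 5 finds an augmenting trail.

*Proof.* Suppose it does not. From its final structure remove all rings and all cuts of weight zero. This gives a feasible dual $D^*$ that satisfies (B2), has root value $t+3\delta$, and has $D^*(\alpha)\le D(\alpha)+3\delta$ at every port.

Let $B$ be one of the $q$ blossoms, and $D'$ the structure in which it was recorded. Let $h$ be the weight of the cuts of $D^*$ that contain all of $B$. Let $E$ be the weight of those among them whose stems are not on $P_B$. Such a stem is not a cycle edge of $B$ either.

The present costs on $P_B$ and $B$ are at most the recorded ones. So (3) and (S2) give
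$$D^*(\alpha)\ge D'(\alpha)+2\delta+2E\qquad\text{for every port }\alpha\text{ of }B. \tag{4}$$
At the port that makes $B$ good, this yields $E\le\delta$.

We claim $h\ge2\delta$. Adding (4) for the two ports of a vertex $u$ of $B$ gives $Z^*(u)\ge2\delta$. So if $h<2\delta$, every vertex of $B$ lies in a cut that does not contain all of $B$.

Apply Lemma 2.2 to the maximal such cuts. It gives a cycle edge $e=\alpha\beta$ that joins two of them and is the stem of neither. Then $Z^*(e)=h$, and $\zeta^*(e)=0$ by (B2). By (1) and (4),
$$D^*(e)\ge D'(\alpha)+D'(\beta)+4\delta-2h>D'(e).$$
But $D'(e)$ is the recorded cost of $e$. This contradicts the feasibility of $D^*$ and proves the claim.

The cuts of $D^*$ containing $v$ form a chain. Consider its outermost $2\delta$ units of weight. For each of the $q$ blossoms, these cuts contain the whole blossom, and at least $\delta$ of this weight has its stem on $P_B$. So some stem lies on at least $q/2>\rho+1$ of the trails $P_B$. This is impossible. ∎

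*Proof of Lemma 4.1.* We first check that the answers are legal. Suppose a link $\alpha\beta$ of $H$ has $g_e>s_e$. Then both its ports have $D'>D-\delta$, and its cheapest edge costs less than $D'(\alpha)+D'(\beta)$. By (1), that edge lies inside a blossom or is a stem.

At a given port, fewer than $b$ links lie inside blossoms, and at most one is a stem with its inner end there. A stem of this kind with its outer end there belongs to a good blossom, by (S3). There are fewer than $b$ of those. The total is at most $2b$.

Every record covers at least $b$ vertices, and no vertex is ever covered by more than $q$ stored records. So at most $qn/b\le qk$ records are in the store, and at most $qk$ are deleted. Each charge adds $O(\delta)$, so the surcharges total $O(k\delta\log n)$.

There are $\tilde O(k)$ iterations. Each takes $\tilde O(nb)$ time, using heaps to find the cheapest parallel edges. This gives the time bound.

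Suppose $k$ trails are output. Each costs at most $2t+6\delta$. An edge $e$ is used at most $\rho$ times in Step 2. It is used at most $\rho+1$ times in Step 5 while lying on one of the trails $P_B$.

Consider its other uses in Step 5. At any moment at most $q$ stored records have $e$ as a cycle edge, and a record is deleted when it is used. So among the next $q+1$ such uses, one takes its amount from a later record. That amount is at most $6\delta$, and at least the present $w_e$. Thus every $q+1$ uses double $w_e$ and add $\delta/n$, and this can happen only $O(\log n)$ times. This proves (*a*).

Suppose instead that the game ends. Let $\bar D(e)$ be the average of the prices $D'(e)$ over the $Q$ steps. Let $\hat s(e)$ be the final slack of $e$ under $D$.

If $e$ is fixed, or its link was retired before the step, then $D'(e)-D(e)\le\hat s(e)$. In every step, (1) bounds $D'(e)-D(e)$ for a link edge by $\delta$ times the value $g_e$ of its link. So Lemma 3.1(*iv*) gives
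$$\bar D(e)-D(e)\le9\hat s(e)+\delta/2n .$$
Let $P$ be a cheapest augmenting trail, with at most $2n$ edges. By (2), $D(P)\ge2t$ and $\bar D(P)\ge2t+2\delta$. Therefore
$$c(P)+w(P)=D(P)+\hat s(P)\ge\tfrac89D(P)+\tfrac19\bar D(P)-\delta/9\ge2t+\delta/9 .$$
This proves (*b*). ∎

### 4.2. Rounding.

Consider a nonnegative vector on the edges whose entries are multiples of $1/J$, where $J$ is a power of two. We can *thin* it until only $O(n\log J)$ entries are fractional. Thinning preserves the total at each port and at the root, and does not increase the cost. Each entry stays between its floor and its ceiling.

To do this, process the fractional bits from the least significant. Form a bipartite graph from the edges having the current bit set, by sending one end of each to a left copy of its port and the other to a right copy. Remove cycles until a forest remains. Around each cycle add and subtract the bit alternately, in the cheaper direction. Set the forest edges aside. Each bit takes linear time.

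**Lemma 4.3.** Suppose $aJ=O(n)$ augmenting trails, each with $O(n)$ edges and cost at most $C$, use each edge at most $J/3$ times. Let $J=\tilde O(1)$ be a power of two. Then a balanced set with $2a$ root edges and cost at most $aC$ can be found in $\tilde O(n^2)$ time.

*Proof.* We use the theorem of Edmonds and Johnson (1970); see also Schrijver (2003, Ch. 36). The convex hull of the balanced sets with $2a$ root edges is defined by $0\le x\le1$, the degree equations, and
$$\sum_{e\in\partial S\setminus F}x_e+\sum_{e\in F}(1-x_e)\ge1 . \tag{5}$$
Here $S$ is any set of nonroot vertices, $\partial S$ is the set of edges leaving it, and $F\subseteq\partial S$ has odd size.

Let $x$ be the sum of the trails divided by $J$. If $|F|\ge3$, (5) holds because $x\le1/3$. If $F=\{e\}$, it holds because a trail that uses $e$ uses another edge of $\partial S$.

Remove $J$ successive maximal forests from the support of $x$, and thin the rest. For each $S$ there are two possibilities. Either all support edges of $\partial S$ are in the forests, or at least $J$ forest edges are in $\partial S$. In the first case (5) is unchanged. In the second, each of those edges contributes at least $1/J$ to (5).

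So the new vector is in the hull, and it has $\tilde O(n)$ fractional entries. Fixing its integral entries defines a face, which contains an integral point of no greater cost. Finding one is a minimum cost $f$-factor problem with $\tilde O(n)$ edges. This takes $\tilde O(n)$ searches (Gabow, 2018). ∎

### 4.3. A phase.

A *state* consists of a graph with $f$ root edges, a dual of finite defect, and a number $\xi$. Whenever an edge is flipped, its cost is added to $\xi$. The goal is to flip all the root edges. Define
$$\Psi=\xi+ft-9\operatorname{def}(D).$$
We use two devices.

*Raising costs.* Suppose we raise costs by a total of $\gamma$, work with them, and later restore them. Restoring lowers $\Psi$ by at most $9\gamma$: an unflipped edge returns its raise to the defect, and a flipped edge subtracts it from $\xi$.

*Borrowing.* We may flip an unbalanced set $A$, provided the ends of its edges lie in no cut. For each surplus end, at a port $\alpha$, create a root edge at $\alpha$ of cost $D(\alpha)+t$, and subtract this cost from $\xi$. The new edge has zero slack. Flipping it later, as part of a balanced set, repairs the imbalance and returns its cost. The whole operation negates the slacks in $A$, and adds their old sum to $\xi+ft$.

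**Lemma 4.4.** Given a state with $f>0$ and $O(n)$ cuts, and $\delta>0$, one of the following can be achieved in expected time $\tilde O(m+n^2)$.

(*i*) $f$ decreases to $f'$, where $f-f'=\Omega(f/\log^3n)$. The value $t$ is unchanged, and $\Psi$ decreases by at most $45\delta(f-f')$.

(*ii*) $f$ is unchanged, $t$ increases by $\delta/32$, and $\Psi$ increases by at least $f\delta/64$.

*Proof.* Raise the cost of each violated edge until its slack is zero. This increases $\Psi$ by at least as much as restoring the costs will lower it. Apply Lemma 2.3 to get a structure.

For (*ii*) it suffices to find further raises, of total at most $f\delta/600$, after which every augmenting trail costs at least $2t+\delta/9$. Lemma 2.3 and one search then give a structure with root value $t+\delta/32$. The gain is at least $f\delta(1/32-9/600)\ge f\delta/64$.

We shall *trim* the dual at a size $b$. A cut of weight $z$ occupies the *depths* $[h,h+z]$, where $h$ is the weight of its ancestors. From each cut with more than $b$ vertices, remove the weight at depths less than $\delta$, and add it to the cost of the stem. The dual stays feasible. Cuts at one depth are disjoint, so the raises total at most $n\delta/(b+1)$.

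Let $X$ be the union of the surviving cuts with more than $b$ vertices. An augmenting trail through a vertex of $X$ leaves every cut containing that vertex. On each of them it uses the stem or has positive excess. By (2) for the untrimmed dual, the trail now costs at least $2t+\delta$.

So it is enough to consider the *reduced graph*, obtained by deleting $X$ and the cuts whose stems disappear. Its cuts have at most $b$ vertices. Let $K$ be a large constant and $\epsilon$ a small one.

*Case 1: $f\le Kn$.* Let $J=\Theta(\log^2n)$ be a power of two that is at least three times the bound on edge use in Lemma 4.1(*a*). Let $k$ be the largest multiple of $J$ not exceeding $\min(n,\epsilon f/\lg n)$.

If $k=0$ then $f=O(\log^3n)$, and we simply search the whole graph until $t+\delta/32$. This gives (*ii*), or else one trail, which gives (*i*) by Lemma 2.1.

Otherwise trim at $b=\lceil n/k\rceil$ and apply Lemma 4.1 to the reduced graph. Outcome (*b*) gives (*ii*). In outcome (*a*), discard the trimming and the surcharges. Lemma 4.3 gives a balanced set with $2a=2k/J$ root edges and cost at most $2at+6a\delta$. Flip it. The quantity $\xi+ft$ does not decrease, and by Lemma 2.1 the defect is at most $9a\delta$. This gives (*i*).

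*Case 2: $f>Kn$.* Trim at $b=0$, so the reduced graph has no cuts. Over fractional balanced sets of the reduced graph, maximize $\delta r$ minus the total slack, where $r$ is the number of root edges used.

This linear program is a minimum cost flow problem on the bipartite double cover. A half-integral optimum and optimal dual variables can be found in $\tilde O(m+n^{1.5})$ expected time (van den Brand et al., 2021; Bernstein et al., 2022, for the potentials). Since slacks are nonnegative, we may require that each bundle be used $O(f)$ times.

Suppose the optimum is at most $f\delta/1200$. The dual variables of the capacity constraints are then raises of at most that total, after which every augmenting trail of the reduced graph costs at least $2t+2\delta$. This gives (*ii*).

Otherwise $r>f/1200$, and the total slack is at most $r\delta$. Thin the solution, round it down, and flip it, borrowing $O(n)$ root edges. For large $K$ we have $f-f'\ge r/2$ and $r\ge n$. The loss in $\Psi$ is at most $9(r+n)\delta\le36\delta(f-f')$. This gives (*i*).

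A random failure shows itself as an overrun of the time bound or as an unexpected augmenting trail in the last search. In that event the phase is repeated. ∎

## 5. Degree-constrained subgraphs.

Consider the residual graph of a complete DCS, with a dual of defect at most $\Gamma$. One *scale* flips a balanced set and produces a dual of defect at most $\Gamma/2$.

View the cuts as the edges of a tree. The nodes of this tree are *cells*, and each vertex lies in one cell. Call the dual *normal* if

* each violated edge has both ends in one cell, and
* each stem leaves only its own cut, is not violated, and shares no end with another stem.

**Lemma 5.1.** By subdividing edges with $O(n)$ new vertices, one can obtain an equivalent graph with a normal dual of defect at most $3\Gamma$. After a balanced set has been flipped in that graph, any dual for it gives a dual for the original graph with no greater defect.

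*Proof.* Temporarily raise the costs of the violated edges and apply Lemma 2.3, so there are at most $2n$ cuts. Lower each weight by $\Gamma/n$, deleting the cuts that reach zero. The defect is now at most $3\Gamma$.

Suppose an edge was not a stem, leaves a surviving cut, and is still violated. Its slack used to be below $-\Gamma/n$, so there are fewer than $n$ such edges. Thus only $O(n)$ edges are stems or are violated edges that leave a cut.

Subdivide each of them along its path in the tree. Place two new vertices in the cell of its first end. For each cut having it as stem, place one new vertex in each of the two adjacent cells, and make the segment between them the stem. The segments are odd in number; give them alternating signs. A balanced set contains all of them or none.

Put $y=0$ at new vertices. The prices of the segments add up to the price of the edge. Give each segment its price as cost, and add the slack of the edge to the first segment. The dual is normal, and its defect is unchanged.

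For the converse, remove the new vertices from all sets. If the stem of a cut is a segment of $e$, make $e$ the stem if it leaves the cut, and delete the cut otherwise. In each case the cut contributes no more to the price of $e$ than it did to the segments of $e$ together. The same holds for every other cut. So the slack of $e$ is at least the sum of the slacks of its segments. ∎

The recursive procedure $S$ takes a rootless graph with a normal dual. It flips a balanced set and returns the cost $\xi$ of that set together with a new dual. Initially all cells are *open*; violated edges will occur only in open cells. Let $\eta$ be $\Gamma$ divided by the initial number of cells.

**Procedure $S(G,D)$.**

*Step 0.* If no cell is open, return $\xi=0$ and $D$.

*Step 1.* The open cells form a subtree. Choose a centroid of it, weighting cells by their numbers of vertices. Complement sets so that this cell is in no cut. Create a root with $t=0$. Flip all violated edges in the cell, by borrowing, and close the cell.

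*Step 2.* Divide the vertices into *parts*. Each maximal set, together with the outer end of its stem, is a part. Each remaining vertex is a part by itself.

*Step 3.* For each part $W$ that meets an open cell, add a new vertex, the *hub*, to $G[W]$. The hub lies in the cell just closed and has $y=0$. Give it an infinite bundle of zero-cost loops of each sign. Join it to each port $\alpha$ of $W$ by an infinite bundle of cost $D(\alpha)$. Call $S$ on this graph, with the cuts of $D$ inside $W$.

*Step 4.* In each returned dual, complement sets so that the hub is in no cut. Turn each flipped edge between the hub and $W$ into a root edge. Delete the hub, its other edges, and the cuts having those edges as stems. Combine the duals of all parts, and add the returned costs to $\xi$.

*Step 5.* Let $f_0$ be the number of root edges, and if it is positive put $t_0=\eta/f_0$. While $f>0$, apply Lemma 4.4, with $\delta$ the largest power of two not exceeding $(t+t_0)/90$. Then delete the root and return.

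**Lemma 5.2.** If $S(G,D)$ returns $\xi$ and $D'$, and $D$ had $j$ open cells, then
$$\xi-9\operatorname{def}(D')\ge-\operatorname{def}(D)-j\eta\qquad\text{and}\qquad\xi\le\operatorname{def}(D').$$

*Proof.* By normality the parts are disjoint and every stem lies within a part. After Step 1, every violated edge also lies within a part. Hub edges have zero slack, so the recursive calls receive normal duals.

Step 1 lowers $\xi$ by the total violation in the chosen cell. The rest of $\operatorname{def}(D)$ is divided among the recursive calls.

A returned dual has finite defect. So each infinite bundle contains an unflipped edge that is neither violated nor a stem. The loops therefore force $y=0$ at the hub. The other hub bundles then force each port value in Step 4 to be at most its old value $D(\alpha)$.

It follows that edges between parts, and edges borrowed in Step 1, are not violated. An edge moved from a hub to the root keeps its slack. Deleting cuts whose stems are gone raises no price. By induction, Step 5 begins with
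$$\Psi\ge-\operatorname{def}(D)-(j-1)\eta .$$

Now consider $\Phi=\Psi-f(t+t_0)/2$. A phase of type (*i*) changes $\Phi$ by at least $(f-f')\bigl((t+t_0)/2-45\delta\bigr)\ge0$. A phase of type (*ii*) changes it by at least $f\delta/64-f\delta/64=0$. Initially $\Phi\ge\Psi-\eta/2$, and at the end $\Phi=\xi-9\operatorname{def}(D')$. This gives the first inequality.

At any point of Step 5, take the flipped edges of $G$ together with all remaining root edges. This set is balanced, and flipping it restores $G$, so it costs $-\xi$. By (2), the current dual satisfies
$$\xi+ft-\operatorname{def}\le0. \tag{6}$$
With $f=0$ this is the second inequality. ∎

For the outermost call, Lemma 5.2 gives $8\operatorname{def}(D')\le3\Gamma+\Gamma$. So a scale halves the bound on the defect.

To estimate the time, note that the number of vertices in open cells halves with each level of recursion. So the depth is $O(\log n)$. A call has only $O(\log n)$ other vertices, and an original bundle occurs in at most one call per level. Hence the quantities $m+n^2$ of all calls add up to $\tilde O(m+n^2)$. Temporary raises are discarded after each phase, so bundles do not accumulate.

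Next we count phases. The phases of one call flip at most $f_0(mn)^{O(1)}$ edges. The root edges of a call come from its violated edges and from flips in its descendants. Since the depth is logarithmic, $\log f_0=\tilde O(1)$ in every call. So a call has $\tilde O(1)$ phases of type (*i*).

By (6), $\Psi\le0$. Also $\Phi\ge-4\Gamma$, so $t+t_0\le8\Gamma$ while $f>0$. Each phase of type (*ii*) multiplies $t+t_0$ by a constant greater than one. So these phases also number $\tilde O(1)$. A scale therefore takes expected time $\tilde O(m+n^2)$.

It remains to start and to stop. If $\sum d_v$ is odd there is no solution. Otherwise add a vertex of degree $\sum d_v$, with a zero-cost loop of that capacity. Join it to each $v$ by an edge of capacity $d_v$ and cost $2mN^2+1$. Saturating these edges gives an initial solution. An optimum uses one of them only if the given problem is infeasible.

The zero dual has defect $(mnN)^{O(1)}$. After $O(L)$ scales the defect is less than one. By (2) every balanced set then costs more than $-1$. The costs are integers, so the solution is optimum.

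Finally we bound the size of the numbers. Round $\Gamma$ up, and $\Gamma/n$ down, to powers of two; this affects only constant factors. All costs and dual values are then binary fractions. A search or a flow computation lengthens them by $O(L)$ bits. A value that survives a phase depends on a chain of only $\tilde O(1)$ such computations, since the searches inside Pack are discarded. So all numbers have $\tilde O(1)$ bits. The threshold $\theta$ of Section 3 can be drawn from a grid of that precision.

**Theorem 5.1.** On any undirected graph with integral costs, capacities and degrees of magnitude at most $N$, a minimum cost complete DCS can be found, or shown not to exist, in expected time $(m+n^2)\log^{O(1)}(mnN)$. The answer is always correct. ∎

Degree intervals $[l_v,h_v]$ are handled as in Gabow (1985). Take two copies of the graph, prescribe degree $h_v$ at both copies of $v$, and join them by a zero-cost edge of capacity $h_v-l_v$.

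**Corollary 5.1.** With integral data, a minimum or maximum cost subgraph with capacities and with lower and upper degree bounds can be found in expected time $\tilde O(m+n^2)$. This includes weighted matching, $b$-matching, 2-factors and edge covers. ∎

## 6. Bidirected flows, joins and shortest paths.

Consider the integer program of minimizing $cx$ subject to $Ax=d$ and $0\le x\le u$. Here $A$ is an integral $n\times m$ matrix, and the absolute values in each column add up to two. This is the *minimum cost bidirected flow problem*.

Represent row $v$ by vertices $v$ and $v'$. A column becomes an edge, with an end at $v$ for each positive unit in that row and an end at $v'$ for each negative unit. Let $M=2\sum u_e+\max|d_v|$. Prescribe degree $d_v+M$ at $v$ and degree $M$ at $v'$, and join them by a zero-cost edge of capacity $M$. Complete DCS's correspond to feasible flows, with the same cost.

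**Corollary 6.1.** A minimum cost integral bidirected flow, with integral data and finite capacities, can be found in expected time $\tilde O(m+n^2)$. ∎

Next consider an undirected graph with integral lengths and a vertex set $T$. A *$T$-join* is a set of edges whose odd-degree vertices are exactly $T$.

Give each edge capacity one. Prescribe degree $2\deg(v)+1$ for $v\in T$ and $2\deg(v)$ otherwise. Add a zero-cost loop of ample capacity at each vertex. Complete DCS's then correspond to $T$-joins.

The Chinese postman problem is the case of a connected graph with nonnegative lengths, with $T$ its odd-degree vertices. If there is no negative cycle, a minimum $\{u,v\}$-join consists of a shortest path from $u$ to $v$ together with cycles of length zero.

**Corollary 6.2.** With integral lengths, each of the following can be found in expected time $\tilde O(m+n^2)$: a minimum $T$-join; an optimum Chinese postman tour; and a shortest path between two given vertices of an undirected graph with no negative cycle. ∎

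## 7. Conclusion.

On dense graphs with integral data, costs, capacities and odd cycles together add only polylogarithmic factors to the time needed to read the input. The quadratic term comes from searching about $f$ samples with about $n^2/f$ edges each. Whether it can be removed for sparse graphs is left open, as is a deterministic version.
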